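\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Sensor Selection for Decoupled Factored Markov Decision Processes with Observed Rewards: Hardness and an Additive Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factored Markov Decision Process is decoupled if it consists of $n$ independent components whose rewards add up. We study budgeted, design-time sensor selection for such systems, with one noiseless sensor available per component and an agent that also observes the total reward. Without that last observation, the problem is a knapsack problem. With it, we show that approximation within a factor of $2^{-n^c}$ is NP-hard for every $c$, using five-state components, signed rewards and two sensor prices. We then study additive error when local rewards lie in $[0,1]$. Let $H$ be the effective horizon, let the total reward take at most $2^b$ values per step, and put $B=\min\{n,Hb\}$. A knapsack computed from single-component values loses $O\big(H\sqrt{nB/\log(2n/B)}\big)$. We prove that this order is optimal unless $P=NP$, even with unit costs, for polynomially bounded $H\ge2$ and $b\ge\log(n+1)$ with $Hb\ge n^{\epsilon}$. The upper bound rests on a logarithmic strengthening of the entropic level-one inequality for adaptively chosen sums. Finally, with unit costs, the greedy algorithm loses $O(Hn^{2/3}B^{1/3})$, although the objective need not be submodular.
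\end{abstract}

\section{Introduction}

Factored Markov Decision Processes (fMDPs) describe a large system by a list of state variables, with transitions and rewards assembled from local terms \cite{boutilier}. The simplest case is a \textit{decoupled} system, in which each variable evolves on its own and contributes its own term to the reward. Consider a plant with $n$ machines that wear out independently, whose manager sees only the total daily output. As another example, consider an aggregator that controls $n$ household loads and is paid according to one meter at the feeder. In both cases, only some of the units can be instrumented, and a designer must decide which.

Bhargav, Ghasemi and Sundaram \cite{bgs} formulated this design problem for general fMDPs. They proved it inapproximable and showed that greedy selection can be arbitrarily bad. Two features of their work lead to our question. Their hard instances have independent dynamics, so all of the difficulty comes from reward terms that involve many variables. Also, their agent remembers the rewards it has received. What remains of the difficulty when the coupling terms are removed?

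One might expect the value of a sensor set to become a sum of individual values. However, the total reward is itself a measurement, and all components share it. A sensor on one component lets the agent subtract that component's contribution, which sharpens its view of the others. We determine how much this effect is worth and how hard it is to exploit.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
\textbf{Reference} & \textbf{Problem setting} & \textbf{Approximability}\\
\hline
\cite{kg} & Information gain, conditionally independent sensors & Constant factor (submodularity)\\
\cite{ye} & Kalman filtering & No constant factor\\
\cite{bgs} & fMDPs with coupled rewards & Inapproximable\\
Remark \ref{rem:modular} & Decoupled fMDPs, hidden reward & Knapsack problem\\
\textbf{This work} & Decoupled fMDPs, observed total reward & Inapproximable; additive threshold\\
\hline
\end{tabular}
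\caption{Selected sensor selection problems. Negative results assume $P\ne NP$.}
\label{tab}
\end{table}

Table \ref{tab} lists representative results on sensor selection. Budgeted observation design for partially observable MDPs (POMDPs) is also studied in \cite{konsta,zvizdenco}. Using rewards in belief updates was proposed in \cite{izadi}. In weakly coupled POMDPs \cite{cohen}, components are linked through constraints on their actions, whereas ours are linked only through an observation. We are not aware of earlier approximability results for this kind of coupling.

Learning independent variables from their sums is the subject of coin weighing and the pooled data problem \cite{er,sc}. Those works aim to recover all or most of the variables. A controller also profits from a slight bias on each of many variables. The standard bound on such biases is the level-one inequality, or Chang's lemma \cite{chang}, which has a short proof by entropy \cite{imr}. That bound does not give the correct order here, and we improve it for sums.

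\medskip
\noindent\textbf{Contributions.}
First, we show that the inapproximability in \cite{bgs} persists for decoupled systems with five-state components (Theorem \ref{thm:mult}). As in \cite{bgs}, the reduction uses signed rewards and two sensor prices. Second, for noiseless sensors and local rewards in $[0,1]$, we bound the distance from the optimal return to a modular function, in terms of the horizon and the resolution of the reward. This gives an algorithm that only needs single-component values (Theorem \ref{thm:upper}). Third, we show that its additive loss is optimal up to an absolute constant unless $P=NP$, provided that the reward can carry at least $n^\epsilon$ bits over the horizon and under mild conditions on the parameters (Theorem \ref{thm:lower}). Finally, we give an additive guarantee for the greedy algorithm of \cite{bgs} with unit costs (Theorem \ref{thm:greedy}), and a slightly weaker decomposition bound for noisy local sensors (Proposition \ref{prop:noisy}).

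\section{Problem Formulation}

A \textit{decoupled fMDP} consists of a discount factor $\gamma\in(0,1)$ and $n$ finite MDPs $\mathcal M_i=(\mathcal S_i,\mathcal A_i,\mathcal T_i,\mathcal R_i)$, called components. Their initial states are independent, with given distributions. The joint transition law and reward are
\[
\mathcal T(s'\mid s,a)=\prod_{i=1}^n\mathcal T_i(s_i'\mid s_i,a_i),\qquad
r(t)=\sum_{i=1}^n\mathcal R_i\big(s_i(t),a_i(t)\big).
\]
We call $H=1/(1-\gamma)$ the horizon. We write $[n]=\{1,\dots,n\}$, $\log$ for the logarithm to base two, $\Ent$ for entropy and $I$ for mutual information.

\subsection{The Sensor Selection Problem}

Sensor $i$ costs $c_i\ge0$ and reports $s_i(t)$ at every step. A set $\Gamma\subseteq[n]$ is installed at design-time. As in \cite{bgs}, the joint action $a(t)$ may depend on the readings up to time $t$, the earlier actions, and the earlier total rewards $r(0),\dots,r(t-1)$. Let $V^*_\Gamma$ be the maximum of $\E\sum_t\gamma^tr(t)$ over such policies. The maximum is attained by a deterministic policy, and randomization does not increase it.

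\begin{problem}[Decoupled fMDP-SS]
Given a decoupled fMDP, sensor costs and a budget $C$, maximize $V^*_\Gamma$ subject to $\sum_{i\in\Gamma}c_i\le C$.
\end{problem}

We denote the optimum by $\mathrm{OPT}$ and call $\mathrm{OPT}-V_\Gamma^*$ the \textit{loss} of a feasible set $\Gamma$.

\subsection{Indices and Reward Resolution}

Let $v_i^+$ be the optimal return of $\mathcal M_i$ when its state is observed. Let $v_i^-$ be its optimal return over fixed action sequences. Define the \textit{index} $w_i=v_i^+-v_i^-\ge0$ and the modular function
\[
W(\Gamma)=\sum_{i=1}^nv_i^-+\sum_{i\in\Gamma}w_i .
\]
Controlling the components separately shows that $V_\Gamma^*\ge W(\Gamma)$.

\begin{remark}\label{rem:modular}
If rewards are hidden from the agent, the actions applied to an unsensed component are independent of that component's randomness. The optimal return is then exactly $W(\Gamma)$, and sensor selection is a knapsack problem. Actuator selection as in \cite{bgs}, with one actuator per component, is also a knapsack problem, because the state is fully observed there.
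\end{remark}

\begin{definition}
An instance has \textit{resolution} $b\ge1$ if all local rewards lie in $[0,1]$ and, for each $t$, some set of at most $2^b$ numbers contains $r(t)$ almost surely under every policy. For such an instance we put
\begin{equation}\label{eq:psi}
B=\min\{n,Hb\},\qquad L=\log\frac{2n}{B},\qquad \Psi=\sqrt{\frac{nB}{L}} .
\end{equation}
\end{definition}

Note that $1\le\Psi\le n$, and that returns lie in $[0,nH]$. If the local rewards are multiples of $1/q$, one can take $b=\log(qn+1)$. For fixed $\gamma$ and polynomially bounded $q$, this gives $\Psi=\Theta(\sqrt n)$.

\section{Complexity and Approximability Analysis}

We first rule out multiplicative guarantees, and then prove upper and lower bounds on the additive loss. The lemmas and Proposition \ref{prop:noisy} are proved in Appendix \ref{app}.

\subsection{Vertex Cover Problem}

A vertex cover of a graph is a set of vertices that meets every edge. A graph is cubic if every vertex has degree three.

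\begin{problem}[\textsc{GapCover}$_\alpha$]
Given a cubic graph on $\nu$ vertices and an integer $k\le\nu$, distinguish the case in which some vertex cover has size $k$ from the case in which every vertex cover has size greater than $(1+2\alpha)k$.
\end{problem}

This problem is NP-hard for some rational constant $\alpha>0$ \cite{ak,cc}, which we fix. A cubic graph has $3\nu/2$ edges, so we may assume $k\ge\nu/2$.

\subsection{Multiplicative Inapproximability}

\begin{theorem}\label{thm:mult}
Fix a rational $\gamma\in(0,1)$ and an integer $c\ge1$. Unless $P=NP$, no polynomial-time algorithm for Decoupled fMDP-SS always returns a feasible $\Gamma$ with $V^*_\Gamma\ge2^{-n^c}\mathrm{OPT}$. This holds for instances (with signed rewards) in which each component has at most five states, all sensors but one have unit cost, and $V_\Gamma^*$ is nonnegative and computable in polynomial time.
\end{theorem}

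\begin{proof}
Take an instance of \textsc{GapCover}$_\alpha$ and number its edges $e=1,\dots,3\nu/2$. Put
\[
n=\nu+1,\qquad \eta=\frac{\gamma\,2^{-n^c}}{500\nu^3},\qquad \delta=\frac{2}{\eta^2}.
\]

\textit{Vertex components.} Each vertex has a component with one action and four states. One state is idle and pays $0$. The others are firing states, one for each incident edge. The component starts in each firing state with probability $\eta$, and it is idle from time $1$ on. The firing state for edge $e$ pays $e$ at one endpoint and $6\nu-e$ at the other. No single payment equals $6\nu$, and two payments sum to $6\nu$ only if they belong to the two ends of one edge. The total expected return of these components is $9\nu^2\eta$.

\textit{Decision component.} The last component is good or bad with equal probability. At time $0$ it pays $3\nu$ if good and $-3\nu$ if bad. At time $1$ the agent may pass, which pays $0$, or commit, which pays $1$ if the component is good and $-\delta$ if it is bad. The component then enters an absorbing state that pays $0$. This takes five states.

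\textit{Costs.} Vertex sensors cost $1$, the last sensor costs $k+1$, and $C=k$. The feasible sets are therefore the sets $\Gamma$ of at most $k$ vertices.

Let $O$ be the event that all sensed components start idle and $r(0)=3\nu$. This is a single observation history. If the decision component is good, then $O$ occurs exactly when nothing fires. Hence $1/4\le\Prob(\text{good},O)\le1/2$.

Suppose that $\Gamma$ is a vertex cover. Then $O$ can occur in the bad case only if at least three components fire. Committing on $O$ and passing otherwise gives
\[
V_\Gamma^*\ge\gamma\Big(\tfrac14-\delta(3\nu\eta)^3\Big)=\gamma\Big(\tfrac14-54\nu^3\eta\Big)\ge\gamma/8 .
\]
Suppose instead that $\Gamma$ misses an edge. Then $O$ occurs in the bad case when both ends fire for that edge and nothing else fires. Thus $\Prob(\text{bad},O)\ge\eta^2/4$, and committing on $O$ earns at most $1/2-\delta\eta^2/4=0$. Committing outside $O$ earns at most $\Prob(\text{good},O^c)\le3\nu\eta/2$. Therefore
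\[
V_\Gamma^*\le11\nu^2\eta<2^{-n^c}\gamma/8 .
\]
An algorithm with the stated guarantee must thus output a vertex cover of size at most $k$ whenever one exists.

Finally, let $Z$ be the contribution of the unsensed components to $r(0)$. Then
\[
V_\Gamma^*=9\nu^2\eta+\gamma\sum_x\max\big\{0,\ \Prob(\text{good},Z=x)-\delta\,\Prob(\text{bad},Z=x)\big\}.
\]
Since $Z$ is an integer of magnitude $O(\nu^2)$, this can be computed by convolution.
\end{proof}

Only one component in this construction has a decision to make, and no affordable sensor observes it. The sensors are useful solely because they explain the reward.

\subsection{An Additive Approximation}

Let $z_1,\dots,z_n$ be independent random variables with finite ranges. We call $\tau=(\tau_1,\dots,\tau_T)$ an \textit{additive transcript} if
\[
\tau_t=\sum_{l=1}^nf_{l,t}(z_l,\tau_{<t})
\]
for some real-valued functions $f_{l,t}$. Each sum may thus be chosen in response to the earlier ones. Let $d_i$ be the total variation distance between the law of $(z_i,\tau)$ and the product of its marginals.

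\begin{lemma}\label{lem:key}
Every additive transcript satisfies
\[
\sum_{i=1}^nd_i^2\log\frac{2}{d_i}\le16\,\Ent(\tau),
\]
where entropy is in bits and terms with $d_i=0$ are zero.
\end{lemma}

For an arbitrary function $\tau$ of the $z_i$, the entropy argument of \cite{imr} gives $\sum_id_i^2=O(\Ent(\tau))$. The extra logarithm fails in that generality: the majority of an odd number $n$ of fair bits has entropy $1$ and $d_i=\Theta(n^{-1/2})$. The sum of $n$ fair bits shows that Lemma \ref{lem:key} is tight up to its constant. Applying the lemma to the reward sequence bounds what unsensed components can gain from it.

\begin{lemma}\label{lem:excess}
Consider an instance of resolution $b$ and a deterministic policy that uses the sensors $\Gamma$. Let $J_i$ be the expected return of component $i$ under this policy. For every $N\subseteq[n]\setminus\Gamma$ and every $\theta\in(0,1/2]$,
\[
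\sum_{i\in N}(J_i-v_i^-)\le H\left(|N|\,\theta+\frac{16Hb}{\theta\log(2/\theta)}\right).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
The following holds for every instance of resolution $b$.
\begin{itemize}
\item[(i)] For all $\Gamma\subseteq[n]$, we have $W(\Gamma)\le V_\Gamma^*\le W(\Gamma)+65H\Psi$.
\item[(ii)] Given the indices $w_i$ to within $H/(2n)$, a feasible set of loss at most $67H\Psi$ can be found in polynomial time. Such estimates can themselves be computed in polynomial time if $\gamma$ is fixed and the number of actions per component is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $Hb\ge n$, then $\Psi=n$ and the claim is trivial. Otherwise $B=Hb$. Take an optimal policy. Every component has $J_i\le v_i^+$, since the randomness of the other components acts on it only as randomization of a causal policy. Hence
\[
V^*_\Gamma-W(\Gamma)\le\sum_{i\notin\Gamma}(J_i-v_i^-).
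\]
Apply Lemma \ref{lem:excess} with $\theta=\frac12\sqrt{B/(nL)}$. Then $\log(2/\theta)\ge L/2$, so the right side is at most $H(\Psi/2+64\Psi)$.

(ii) Round each estimate to the nearest multiple of $H/n$ in $[0,H]$. The result is within $H/n$ of $w_i$. Dynamic programming over the $n^2+1$ possible total profits solves the rounded knapsack problem exactly. Its solution maximizes $W$ to within $2H$, so by (i) its loss is at most $2H+65H\Psi\le67H\Psi$.

To estimate $w_i$, truncate time after $\lceil H\ln(2n)\rceil$ steps. This lowers each of $v_i^+$ and $v_i^-$ by at most $H/(2n)$. The first truncated value is found by backward induction. The second is found by listing all action sequences, of which there are polynomially many under the stated assumptions.
\end{proof}

The loss is thus $o(nH)$ whenever $Hb=o(n)$. For local rewards in $\{0,1\}$, this condition reads $H=o(n/\log n)$, which is the scale at which $n$ coins can be identified by weighing \cite{er}.

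\subsection{A Matching Lower Bound}

The next reduction places the following experiment on each edge of a graph.

\medskip
\textit{Example 1:} Fix $m\ge1$. Let $S=\sigma_1+\dots+\sigma_{m'}$ be a sum of $m'\le m$ independent fair signs. Let $N_u$ and $N_v$ be sums of $n_u$ and $n_v$ further independent fair signs. The agent sees $Y=(S+N_u,S+N_v)$ and guesses each $\sigma_i$. The optimal expected number of correct guesses is $(m'+g)/2$, where
\[
g=g(m',n_u,n_v)=\sum_{i=1}^{m'}\E\big|\E[\sigma_i\mid Y]\big| .
\]
Let $\kappa_m$ be the expected absolute value of a sum of $m$ fair signs.

\begin{lemma}\label{lem:edge}
We have $\kappa_m\ge\sqrt{m/3}$, and the following holds in Example 1.
\begin{itemize}
\item[(i)] $g\le\kappa_m$, with equality if $m'=m$ and $\min\{n_u,n_v\}=0$.
\item[(ii)] If $\min\{n_u,n_v\}\ge48m$, then $g\le\kappa_m/2$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:lower}
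There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\in(0,1]$. Let $H=H(n)\ge2$ and $b=b(n)\ge\log(n+1)$ be polynomially bounded integers, computable in time polynomial in $n$, with $Hb\ge n^\epsilon$. Unless $P=NP$, no polynomial-time algorithm has loss at most $c_0H\Psi$ on all instances with $n$ components, horizon $H$ and resolution $b$.

This holds even if all sensors have unit cost, all indices are equal and known, each component has two actions and $O(H)$ states, and $V^*_\Gamma$ is computable in polynomial time. If $b=\lceil\log(n+1)\rceil$ and $Hb\le n^{0.9}$, the local rewards can also be taken in $\{0,1\}$.
\end{theorem}

\begin{proof}
Put $\Lambda=\lceil48(1+1/\alpha)\rceil$. We reduce from an instance of \textsc{GapCover}$_\alpha$ with $\nu_0$ vertices, where $\nu_0$ may be assumed large.

\textit{Parameters.} Let $n=\nu_0^{\lceil2/\epsilon\rceil}$, define $B$ and $L$ by \eqref{eq:psi}, and put
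\[
\lambda=\lceil L\rceil,\qquad m=\lceil n\lambda/B\rceil,\qquad T=\lfloor H/2\rfloor .
\]
Then $T\ge H/4$ and $\gamma^T\ge1-T/H\ge1/2$. Since $B\ge\nu_0^2$ and $\lambda=O(\log\nu_0)$, there is a multiple $\nu$ of $\nu_0$ with
\begin{equation}\label{eq:nu}
\frac{B}{48\Lambda\lambda}\le\nu\le\frac{B}{24\Lambda\lambda}.
\end{equation}
Replace the graph by $\nu/\nu_0$ disjoint copies and scale $k$ accordingly. This preserves the gap and the inequality $k\ge\nu/2$.

\textit{Components.} Every component holds a clock and a fair \textit{target bit}. Its action matters only at time $T$, when it is read as a guess of that bit. A correct guess pays $1$ at every time $t\ge T$, and a wrong guess pays $0$.

Each edge owns $m$ components. Each vertex owns $\Lambda m$ components, and each of these holds three further fair \textit{noise bits}, one for each incident edge. All bits are independent and drawn at time $0$. Since $m\le2n\lambda/B$, we have used at most $2\Lambda\nu m\le n/6$ components. We pad to $n$ with components that have no owner. Each component needs at most $16(T+1)+2$ states and has index $\gamma^TH/2$.

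\textit{Rewards before time $T$.} For each vertex $v$ and incident edge $e$, the \textit{channel} $(v,e)$ consists of the target bits owned by $e$ and the noise bits for $e$ owned by $v$. The sum of these bits is less than $D=(\Lambda+1)m+1$. Put $Q=\lceil3\nu/T\rceil$, and give the $3\nu$ channels distinct labels
\[
(t,j)\in\{0,\dots,T-1\}\times\{1,\dots,Q\}.
\]
Each bit in the channel labelled $(t,j)$ adds $D^{-j}$ times its value to the time-$t$ reward of the component that holds it. Local rewards before time $T$ are thus at most $3/D\le1$. The base-$D$ digits of $r(0),\dots,r(T-1)$ are the channel sums.

\textit{Resolution.} For $t\ge T$, the reward takes at most $n+1\le2^b$ values. For $t<T$, it takes at most $D^Q$ values. If $Q=1$, then $D^Q\le n+1$. If $Q\ge2$, then $Q\le6\nu/T\le24\nu/H$. Also $m\le\lambda2^\lambda\le4^\lambda$, so $\log D\le2\lambda+\log(2\Lambda)\le\Lambda\lambda$. By \eqref{eq:nu}, $Q\log D\le B/H\le b$. The instance therefore has resolution $b$.

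\textit{Value of a sensor set.} Give every sensor unit cost and let $C=k\Lambda m$. For a set $\Gamma$, let $m_e$ and $n_v$ be the numbers of unsensed components owned by $e$ and $v$. The agent can subtract all sensed bits from the channel sums. Channels of different edges have no bit in common. After bits are rewritten as signs, the two channels of an edge $e=\{u,v\}$ form a copy of Example 1. Sensed target bits are guessed correctly, and unsensed target bits in no channel are independent of all observations up to time $T$. Hence
\begin{equation}\label{eq:value}
V_\Gamma^*=\rho+\frac{\gamma^TH}{2}\Big(n+|\Gamma|+\sum_{e=\{u,v\}}g(m_e,n_u,n_v)\Big).
\end{equation}
Here $\rho$ is the expected discounted reward before time $T$, which depends on neither $\Gamma$ nor the policy. Formula \eqref{eq:value} can be evaluated in polynomial time from binomial probabilities.

\textit{A cover of size $k$ exists.} Select all components owned by the vertices of the cover. By Lemma \ref{lem:edge}(i), the value is
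\[
V^{(1)}=\rho+\frac{\gamma^TH}{2}\Big(n+C+\frac{3\nu}{2}\kappa_m\Big).
\]

\textit{Every cover is larger than $(1+2\alpha)k$.} Let $|\Gamma|\le C$, and call $v$ cleared if $n_v<48m$. A cleared vertex uses more than $(\Lambda-48)m$ sensors. So at most $k\Lambda/(\Lambda-48)\le(1+\alpha)k$ vertices are cleared. More than $\alpha k$ edges have no cleared endpoint, since otherwise adding one endpoint of each would give a cover of size at most $(1+2\alpha)k$. By Lemma \ref{lem:edge},
\[
V_\Gamma^*\le V^{(2)}:=V^{(1)}-\frac{\gamma^TH\,\alpha k\,\kappa_m}{4}.
\]

\textit{The gap.} By \eqref{eq:nu} and $\lambda\le2L$, we have $\nu\sqrt m\ge\sqrt{nB/\lambda}/(48\Lambda)\ge\Psi/(68\Lambda)$. Therefore
\[
V^{(1)}-V^{(2)}\ge\frac{\alpha H\nu\sqrt m}{16\sqrt3}>c_0H\Psi,\qquad c_0=\frac{\alpha}{2000\Lambda}.
\]
Given an algorithm of loss at most $c_0H\Psi$, we could evaluate its output by \eqref{eq:value} and compare the result with $V^{(2)}$. This would decide \textsc{GapCover}$_\alpha$.

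For the last claim, suppose that $b=\lceil\log(n+1)\rceil$ and $Hb\le n^{0.9}$. Then $\lambda\ge1+0.1\log n\ge b/10$, so \eqref{eq:nu} gives $3\nu\le H/4\le T$. Thus $Q=1$, and the weight $D^{-1}$ can be replaced by $1$. This changes \eqref{eq:value} only through $\rho$.
\end{proof}

In this range of parameters, Theorems \ref{thm:upper} and \ref{thm:lower} identify $\Theta(H\Psi)$ as the best loss attainable in polynomial time from the indices, unless $P=NP$. In particular, a loss of $o(nH)$ is no longer attainable once $Hb=\Omega(n)$.

\subsection{Noisy Sensors}

The model of \cite{bgs} also allows noise. Suppose that each component has finitely many candidate sensors with finitely many possible readings. Their joint reading at time $t$ is drawn from a law that depends on $s_i(t)$, independently across components and times. Let $v_i(\Gamma)$ be the optimal return of $\mathcal M_i$ alone, when the agent sees the selected sensors of that component and no rewards.

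\begin{proposition}\label{prop:noisy}
With such sensors and resolution $b$, every sensor set $\Gamma$ satisfies
\[
0\le V_\Gamma^*-\sum_{i=1}^nv_i(\Gamma)\le H\sqrt{nB}.
\]
\end{proposition}

This differs from the order in Theorem \ref{thm:upper}(i) by a factor of $\sqrt L$.

\section{Performance of the Greedy Algorithm}

Suppose that all sensors have unit cost and that the budget is an integer $C\le n$. The greedy algorithm of \cite{bgs} starts from $\Gamma=\emptyset$. In each of $C$ rounds, it adds a sensor $i\notin\Gamma$ that maximizes $V^*_{\Gamma\cup\{i\}}$.

The objective need not be submodular: in the proof of Theorem \ref{thm:mult}, it is nearly zero until $\Gamma$ covers every edge. Theorem \ref{thm:upper}(i) does not control the greedy choices either, because its error term exceeds every index. We instead use Lemma \ref{lem:excess} to show that, in each round, most marginal gains are not much smaller than the corresponding indices.

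\begin{theorem}\label{thm:greedy}
On every instance of resolution $b$ with noiseless unit-cost sensors, the greedy algorithm has loss at most $74\,Hn^{2/3}B^{1/3}$.
\end{theorem}

\begin{proof}
The claim is trivial if $Hb\ge n$, so let $B=Hb$. Fix a set $\Gamma$, an optimal policy $\pi$ for it with component returns $J_l$, and a component $i\notin\Gamma$.

With sensor $i$ added, the agent can act as follows. It simulates an independent copy of $\mathcal M_i$. It subtracts the reward of the real component $i$ from the total, adds the reward of the copy, and reports the result to $\pi$. The actions of $\pi$ go to the copy and to the other $n-1$ components. The real component $i$ is controlled optimally. The other components have the same law as under $\pi$, so
\begin{equation}\label{eq:marginal}
V^*_{\Gamma\cup\{i\}}-V_\Gamma^*\ge v_i^+-J_i=w_i-(J_i-v_i^-).
\end{equation}

Relabel so that $w_1\ge\dots\ge w_n$, and put $w_j=0$ for $j>n$. Let $q=\lceil4n^{2/3}B^{1/3}\rceil\ge4B$. Consider a round that starts with $t$ sensors. If $t+q\le n$, at least $q$ of the first $t+q$ components are unsensed. Apply Lemma \ref{lem:excess} to $q$ of them, with $\theta=\sqrt{B/q}$. Since $\log(2/\theta)\ge2$, one of them satisfies
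\[
J_i-v_i^-\le9H\sqrt{B/q}\le\tfrac92H(B/n)^{1/3}.
\]
By \eqref{eq:marginal}, the round gains at least $w_{t+q}-\frac92H(B/n)^{1/3}$. This also holds if $t+q>n$, because gains are nonnegative.

Sum over $t=0,\dots,C-1$ and use $V_\emptyset^*\ge W(\emptyset)$ and $0\le w_j\le H$. The greedy set has value at least
\[
\max_{|\Gamma|\le C}W(\Gamma)-(q-1)H-\tfrac92Hn^{2/3}B^{1/3}.
\]
The claim follows from Theorem \ref{thm:upper}(i), together with $q-1\le4n^{2/3}B^{1/3}$ and $\Psi\le n^{2/3}B^{1/3}$.
\end{proof}

\section{Conclusions}

An observed total reward is enough to make sensor selection inapproximable for components that do not otherwise interact. For bounded local rewards and noiseless sensors, ignoring this observation at design-time costs $O(H\Psi)$. Under the conditions of Theorem \ref{thm:lower}, no polynomial-time algorithm improves this order unless $P=NP$.

Three questions remain open. Our lower bound requires $Hb\ge n^\epsilon$, so it does not exclude a loss of $o(\sqrt n)$ for fixed $\gamma$ and $b=O(\log n)$. We do not know whether the exponent $2/3$ for the greedy algorithm is tight. We also do not know whether the additional factor $\sqrt L$ for noisy sensors is necessary.

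\appendix
\section{Theoretical Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:key}}

Averaging likelihood ratios over independent summands is the idea behind Stam's inequality \cite{stam}. We use a bounded martingale version of it, which tolerates adaptivity and unequal supports. The logarithm comes from adding information over many scales, as in the streaming lower bound of \cite{bgw}.

\begin{proof}
The inequality does not depend on the base of the logarithm, so we use natural logarithms. Fix $i$ and a partition of $[n]\setminus\{i\}$ into blocks $G_1,\dots,G_k$, some possibly empty. Put
\[
Y_j=(z_l)_{l\notin G_j\cup\{i\}},\qquad I_j=I(z_i;\tau\mid Y_j),\qquad \bar I=\frac1k\sum_{j=1}^kI_j .
\]
The first three steps prove that
\begin{equation}\label{eq:blocks}
d_i\le2\sqrt{\bar I/k}+2\bar I .
\end{equation}

\textbf{Step 1: Likelihood ratios.} Let $X_{j,t}=\sum_{l\in G_j}f_{l,t}(z_l,\tau_{<t})$. Let $\mathcal F_t$ be generated by $z_i$ and all $X_{j,u}$ with $j\le k$ and $u\le t$. By induction, $\mathcal F_t$ determines $\tau_{\le t}$. An atom of $\mathcal F_t$ is therefore the intersection of one condition on $z_i$ and one condition on each block. It follows that $X_{1,t},\dots,X_{k,t}$ are conditionally independent given $\mathcal F_{t-1}$.

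For a value $x$ of $z_i$, let $p_{j,t}(x)$ be the probability that
\[
f_{i,u}(x,\tau_{<u})+\sum_{l\in G_j}f_{l,u}(z_l',\tau_{<u})=f_{i,u}(z_i,\tau_{<u})+X_{j,u}\quad\text{for all }u\le t .
\]
Here the probability is only over an independent copy $(z'_l)_{l\in G_j}$ of the block. Thus $p_{j,t}(x)$ is the likelihood of the realized $\tau_{\le t}$, given the realized $Y_j$ and the hypothesis that the $i$th variable equals $x$. Define
\[
\ell_{j,t}=\frac{\sum_x\Prob(z_i=x)\,p_{j,t}(x)}{p_{j,t}(z_i)},\qquad \ell_{j,0}=1 .
\]
The denominator is almost surely positive, and $\ell_{j,t}$ is determined by $\mathcal F_{t-1}$ and $X_{j,t}$.

Given $\mathcal F_{t-1}$, regard $p_{j,t}(x)$ as a function of the value of $X_{j,t}$. Its sum over all real values is $p_{j,t-1}(x)$. Moreover, each value has conditional probability $p_{j,t}(z_i)/p_{j,t-1}(z_i)$. Summing over the values of positive probability gives $\E[\ell_{j,t}\mid\mathcal F_{t-1}]\le\ell_{j,t-1}$.

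\textbf{Step 2: Bounded submartingales.} Put $U_{j,t}=(1-\ell_{j,t})/(1+\ell_{j,t})\in[-1,1]$. This is a convex decreasing function of $\ell_{j,t}$, so it is a submartingale starting at zero. Write its Doob decomposition as $U_{j,t}=M_{j,t}+A_{j,t}$, with $M_j$ a martingale, $A_j$ predictable and nondecreasing, and $M_{j,0}=A_{j,0}=0$. By Step 1, the increments of $M_1,\dots,M_k$ at time $t$ are conditionally independent given $\mathcal F_{t-1}$. Hence $M_{1,T},\dots,M_{k,T}$ are centered and pairwise orthogonal.

Let $P_j$ be the law of $(z_i,\tau,Y_j)$, and let $Q_j$ be the product of the laws of $z_i$ and $(\tau,Y_j)$. Since $z_i$ and $Y_j$ are independent, $\ell_{j,T}=Q_j/P_j$ and $\mathrm{KL}(P_j\|Q_j)=I_j$. Summing over outcomes with $P_j+Q_j>0$, put
\[
\Delta_j=\frac12\sum\frac{(P_j-Q_j)^2}{P_j+Q_j}\le\sum\big(\sqrt{P_j}-\sqrt{Q_j}\big)^2\le I_j .
\]
The last step is the standard bound on Hellinger distance by relative entropy. Since $U_{j,T}=(P_j-Q_j)/(P_j+Q_j)$, we have
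\[
\E A_{j,T}=\E U_{j,T}=\Delta_j,\qquad \E U_{j,T}^2\le2\Delta_j .
\]
Using $U_{j,t-1}\ge-1$ and $A_{j,t}\ge A_{j,t-1}$, we also have
\[
\E U_{j,t}^2\ge\E U_{j,t-1}^2+\E(M_{j,t}-M_{j,t-1})^2-2\,\E(A_{j,t}-A_{j,t-1}).
\]
Summing over $t$ gives $\E M_{j,T}^2\le\E U_{j,T}^2+2\,\E A_{j,T}\le4I_j$.

\textbf{Step 3: Averaging.} Choose an event $F$, determined by $(z_i,\tau)$, that attains the total variation distance. Then $d_i=P_j(F)-Q_j(F)$ for every $j$. For all $\ell\ge0$, we have $1-\ell\le2(1-\ell)/(1+\ell)$. Therefore
\[
d_i\le\E\big[\mathbf 1_F(1-\ell_{j,T})\big]\le2\,\E[\mathbf 1_FU_{j,T}] .
\]
Average over $j$, and let $\bar M=\frac1k\sum_jM_{j,T}$. This variable is centered, and $\E\bar M^2\le4\bar I/k$. Hence
\[
d_i\le2\,\E\max\{\bar M,0\}+2\bar I=\E|\bar M|+2\bar I\le2\sqrt{\bar I/k}+2\bar I ,
\]
which is \eqref{eq:blocks}.

\textbf{Step 4: Adding the scales.} Let $G$ contain each $l\ne i$ independently with probability $p$, and put
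\[
\phi_i(p)=\E_G\,I\big(z_i;\tau\mid(z_l)_{l\notin G\cup\{i\}}\big).
\]
By independence, the conditional information equals $I(z_i;\tau,(z_l)_{l\notin G\cup\{i\}})$. So $\phi_i$ is nonincreasing.

Assign each $l\neq i$ to one of $k$ blocks uniformly and independently. Averaging \eqref{eq:blocks} and applying Jensen's inequality gives
\[
d_i\le2\sqrt{\phi_i(1/k)/k}+2\phi_i(1/k).
\]
Thus $\phi_i(1/k)\ge\min\{kd_i^2/16,\ d_i/4\}$. Suppose that $d_i>0$. For $k\le K=\lfloor4/d_i\rfloor$, the minimum is its first term. Consequently
\[
\int_0^1\phi_i(p)\,dp\ge\sum_{k=1}^K\frac{\phi_i(1/k)}{k(k+1)}\ge\frac{d_i^2}{16}\sum_{k=1}^K\frac1{k+1}\ge\frac{d_i^2}{16}\ln\frac{K+2}{2}\ge\frac{d_i^2}{16}\ln\frac2{d_i}.
\]
Finally, give the variables independent uniform labels $\xi_l\in[0,1]$. By the chain rule,
\[
\Ent(\tau)=\sum_iI\big(z_i;\tau\mid(z_l)_{l:\,\xi_l>\xi_i}\big).
\]
Given $\xi_i=p$, the $i$th term has expectation $\phi_i(p)$. So $\Ent(\tau)=\sum_i\int_0^1\phi_i(p)\,dp$, and the lemma follows.
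\end{proof}

\subsection{Proof of Lemma \ref{lem:excess}}

\begin{proof}
Let the \textit{seed} $z_i$ consist of the initial state of $\mathcal M_i$ and an independent successor state for every time, state and action. The seeds are independent. The trajectory of a component is determined by its seed and its actions. Only a finite part of each seed matters up to a given time.

Condition on the seeds of the components in $\Gamma$. We prove the bound under this conditioning, and then average. The actions up to time $t$ are now functions of $\tau^t=(r(0),\dots,r(t-1))$. Hence $\tau^t$ is an additive transcript of the seeds truncated at time $t$, and its entropy is at most $tb$ bits. Let $d_{i,t}$ be the corresponding distances.

The reward of component $i$ at time $t$ is a $[0,1]$-valued function of $(z_i,\tau^t)$. Replace the whole reward sequence by an independent copy. This changes the expectation of that function by at most $d_{i,t}$. After the replacement, component $i$ receives an action sequence that is independent of its seed, so its return is at most $v_i^-$. Therefore
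\[
J_i-v_i^-\le\sum_{t\ge0}\gamma^td_{i,t}.
\]

The function $x\log(2/x)$ is increasing on $(0,1/2]$, equals $1$ at $x=1/2$, and is at least $1$ on $[1/2,1]$. So every $d\in[0,1]$ satisfies
\[
d\le\theta+\frac{d^2\log(2/d)}{\theta\log(2/\theta)} .
\]
By Lemma \ref{lem:key}, $\sum_{i\in N}d_{i,t}\le|N|\theta+16tb/(\theta\log(2/\theta))$. The claim follows from $\sum_t\gamma^t=H$ and $\sum_tt\gamma^t\le H^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:edge}}

\begin{proof}
Let $S_h=\varepsilon_1+\dots+\varepsilon_h$ be a sum of $h$ independent fair signs. We have $\E S_m^2=m$ and $\E S_m^4\le3m^2$. H\"older's inequality gives $m\le\kappa_m^{2/3}(3m^2)^{1/3}$, so $\kappa_m\ge\sqrt{m/3}$.

\textbf{Case (i):} By symmetry, all the $\E[\sigma_i\mid Y]$ are equal. Jensen's inequality then gives
\[
g=\E\big|\E[S\mid Y]\big|\le\E|S|\le\kappa_m .
\]
If $m'=m$ and one noise term vanishes, then $Y$ determines $S$, and both inequalities are equalities.

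\textbf{Case (ii):} We measure information in nats. A sign with mean $x$ has relative entropy at most $x^2$ with respect to a fair sign. Since $\E[\varepsilon_1\mid S_h]=S_h/h$, we get
\[
\Ent(S_h)-\Ent(S_{h-1})=I(\varepsilon_1;S_h)\le\E(S_h/h)^2=1/h .
\]
Writing $\sigma=(\sigma_1,\dots,\sigma_{m'})$, it follows that
\[
I(\sigma;S+N_u)=\Ent(S_{n_u+m'})-\Ent(S_{n_u})\le m/n_u\le1/48,
\]
and likewise for $v$. The two coordinates of $Y$ are independent given $\sigma$, so $I(\sigma;Y)\le1/24$. The $\sigma_i$ are independent, so $\sum_iI(\sigma_i;Y)\le I(\sigma;Y)$. By the Pinsker and Cauchy--Schwarz inequalities,
\[
g\le\sum_i\sqrt{2I(\sigma_i;Y)}\le\sqrt{m/12}\le\kappa_m/2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:noisy}}

The relative entropy used below is a form of directed information \cite{massey}.

\begin{proof}
The lower bound follows by controlling the components separately. For the upper bound, fix a deterministic optimal policy and include the sensor noise in the seeds $z_i$. Let $o_i(t)$ be the joint reading of the selected sensors of component $i$. List the observations in the order
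\[
o_1(0),\dots,o_n(0),\ r(0),\ o_1(1),\dots,o_n(1),\ r(1),\dots
\]
Let $Z^t$ be this list up to and including $o_n(t)$, and let $P$ be the true law.

Define a second law $Q_i$ as follows. Component $i$ is run with its real seed and produces its own readings. Every other entry of the list is drawn from its conditional law under $P$ given the preceding entries, or arbitrarily if that law is undefined. Actions are obtained by applying the policy to the list. This is a randomized policy for $\mathcal M_i$ that uses only its own sensors, so its return is at most $v_i(\Gamma)$.

Let $K_{i,t}$ be the relative entropy, in bits, of $P$ with respect to $Q_i$ on $(z_i,Z^t)$. Write ``past'' for the entries that precede a given entry. Each $o_i(u)$ is determined by $z_i$ and its past, so the chain rule gives
\[
K_{i,t}=I(z_i;Z^t)-\sum_{u\le t}\Ent\big(o_i(u)\mid\text{past}\big).
\]
By independence of the seeds, $\sum_iI(z_i;Z^t)\le\Ent(Z^t)$. Hence
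\[
\sum_iK_{i,t}\le\sum_{u<t}\Ent\big(r(u)\mid\text{past}\big)\le tb .
\]
The reward of component $i$ at time $t$ is a $[0,1]$-valued function of $(z_i,Z^t)$. By Pinsker's inequality, its expectations under $P$ and $Q_i$ differ by at most $\sqrt{K_{i,t}}$. The Cauchy--Schwarz and Jensen inequalities now give
\[
V_\Gamma^*-\sum_iv_i(\Gamma)\le\sum_t\gamma^t\sqrt{ntb}\le H\sqrt{nHb}.
\]
The left side is also at most $nH$, so it is at most $H\sqrt{nB}$.
\end{proof}

\end{document}
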